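# How Many Inequalities Does a Voting Rule Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knop, Koutecký and Mnich solve bribery and control problems by describing the voting rule as a disjunction of systems of linear inequalities. Their running times are governed by the number of inequalities in one system, which we call the *width*. With $m$ candidates, the usual description of the Kemeny rule has width about $m!$, and they conjectured that Kemeny-Swap Bribery needs double-exponential time.

We prove unconditional bounds for descriptions that are valid for every number of voters. Our lower bounds on the width allow arbitrary Presburger quantifiers and any finite number of disjuncts.

The Kemeny rule has width exactly $\binom m2$, asymptotically the same as the Copeland rule. Yet a quantifier-free description of it needs $\Theta(m!\,(m-1)!)$ inequalities in total. We refute the conjecture by solving Kemeny-Swap Bribery with arbitrary non-negative costs in time $m^{O(m^4)}$ times a polynomial. For $m\ge 11$, every anonymous and neutral rule with rare ties has width at least $(m-2)/3$, so scoring protocols are optimal among these rules up to a constant factor. Finally, the Dodgson and Young rules need width $2^{\Omega(m)}$ if the coefficients have $2^{o(m)}$ bits.

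## 1 Introduction

Many algorithms for bribery and control have two independent parts. One says how the electorate may be changed, and at what cost. The other says, by linear inequalities, when the designated candidate wins. Integer programming combines the two, and the second part usually decides how the running time depends on the number $m$ of candidates.

Knop, Koutecký and Mnich [KKM18] made this division systematic. They represent an election by its *society*, the vector that counts the voters of each type, and a voting rule by a formula of Presburger Arithmetic (PA). Suppose that this formula is a disjunction of $\delta$ systems, each with at most $\gamma$ inequalities and with coefficients bounded by $\alpha$. Then a cheapest manipulation can be found in time $g(\gamma,\alpha)$ times a polynomial in $\delta$ and the input size [KKM18, Theorem 4]. Thus the *width* $\gamma$ is a parameter, while disjuncts are comparatively cheap.

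### 1.1 The challenge

To know how far this theorem reaches, one must know the least width of each rule. The values used in [KKM18, Sect. 1.3] are $1$ for Plurality, $m-1$ for Borda, $O(m^2)$ for Copeland and $m!$ for Kemeny. The authors conjecture that lower bounds separate the rules, and in particular that Kemeny-Swap Bribery takes double-exponential time.

The width cannot be read off from the statistics on which a rule depends, because each disjunct may use its own linear forms. Maximin, for example, is defined from all $\binom m2$ pairwise margins but has width at most $2m-3$. One guesses a worst opponent for every candidate, verifies the guess for the designated candidate, and makes $m-1$ comparisons. A lower bound must exclude every such case distinction, however large.

### 1.2 Our contributions

All descriptions in this paper must be correct for every number of voters. Within a disjunct we allow arbitrary quantifiers, and we count only the inequalities in which the society occurs. Our upper bounds need no quantifiers.

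**Theorem 1.** *The Kemeny rule has width exactly $\binom m2$.*

The factorial growth observed in [KKM18] is real, but it concerns the whole formula.

**Theorem 2.** *The least number of distinct inequalities in a quantifier-free description of the Kemeny rule is $\Theta(m!\,(m-1)!)$.*

It does not cause a second exponential in the running time.

**Theorem 3.** *An instance $I$ of Kemeny-Swap Bribery with non-negative, voter-dependent costs can be solved in time $m^{O(m^4)}\cdot|I|^{O(1)}$.*

*From single rules to all rules.* One might hope to design a rule of very small width. Symmetry between the candidates prevents this.

**Theorem 4.** *For $m\ge 11$, every anonymous and neutral rule with rare ties has width at least $(m-2)/3$.*

Some assumption on ties is needed: electing everyone whose Borda score is at least the average has width $1$.

At the other extreme are the two rules that motivated [KKM18].

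**Theorem 5.** *If the Dodgson rule or the Young rule has a description of width $\gamma$ in which the society has coefficients of absolute value at most $\alpha$, then $\gamma\log_2(2\alpha)=\Omega(2^{m/2}/m^4)$.*

### 1.3 Interpretation of results

Together with Corollary 9 below, we obtain three levels.

| Rule | Width |
|---|---|
| Non-constant scoring protocols | $m-1$ |
| Copeland | between $(m-2)^2/2$ and $\binom m2+1$ |
| Kemeny | $\binom m2$ |
| Dodgson, Young (coefficients of $2^{o(m)}$ bits) | $2^{\Omega(m)}$ |

So width does separate voting rules, but it places Kemeny next to Copeland. Plurality does not have constant width. The single inequality proposed for it in [KKM18] expresses an absolute majority, which is sufficient for winning but not necessary. By Theorem 4, no other neutral rule with rare ties can take its place.

These lower bounds concern descriptions, not running times, and they use no complexity assumption.

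### 1.4 Related work

Linear descriptions of voting rules were used by Dorn and Schlotter [DS12] and by Faliszewski et al. [FHH11]. Communication complexity [CS05] and compilation complexity [CLMR09] also give unconditional bounds for voting rules, but they count transmitted or stored bits.

Over the reals, width goes back to Rabin's complete proofs [Rab72]. Our bound for scoring protocols is essentially his bound for the maximum, transferred to PA. The winning regions of the Kemeny and Copeland rules are not convex and need other arguments.

The best bound for Kemeny-Swap Bribery that we know from the literature is double-exponential in $m$ [KKM18, KKM20]. Our algorithm adapts the proximity argument of Cook et al. [CGST86] and then uses dynamic programming, as in [EW20]. Dhar, Randolph and Węgrzycki [DRW26] also exploit polyhedral constraints on a low-dimensional image; our programs have one further constraint for each voter.

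The averaging step in Theorem 4 is a linear analogue of a graph packing argument of Sauer and Spencer [SS78]. Theorem 2 uses edges of the linear ordering polytope, which were studied by Young [You78]. The last step of Theorem 5 is the pigeonhole argument of Siegel's lemma.

## 2 Preliminaries

*Elections.* Let $C$ be a set of $m\ge3$ candidates, one of which, $c^\star$, is designated. A *ranking* is a total order of $C$. Put $\tau=m!$ and $d=\binom m2$. A *society* $s\in\mathbb N^\tau$ gives the number of voters with each ranking, and $\mathbf 1$ is the all-ones vector.

A *rule* $\mathcal R$ maps each society to a non-empty set of winners; thus all our rules are anonymous. The group $\mathrm{Sym}(C)$ acts orthogonally on $\mathbb R^\tau$ by renaming candidates. The rule is *neutral* if $\mathcal R(gs)=g(\mathcal R(s))$ for all $g$ and $s$. It has *rare ties* if the fraction of societies in $\{0,\dots,t\}^\tau$ with several winners tends to $0$ as $t\to\infty$.

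*Margins.* Give $\mathbb R^d$ an orthonormal basis with one vector $e_{ab}$ for each pair of candidates, and put $e_{ba}=-e_{ab}$. Define
$$p_\pi=\sum_{a\text{ precedes }b\text{ in }\pi}e_{ab},\qquad \mu(s)=\sum_\pi s_\pi p_\pi .$$
Then $a$ *beats* $b$ by $\langle\mu(s),e_{ab}\rangle$. We have $\mu(\mathbf 1)=0$. The map $\mu:\mathbb R^\tau\to\mathbb R^d$ is onto, because swapping adjacent candidates $a,b$ changes $p_\pi$ by $\pm2e_{ab}$.

*Voting rules.* A scoring protocol awards integer points by position. Copeland awards one point for each pairwise victory and a fixed amount for each tie. In both, the highest totals win.

A ranking $\pi$ is *optimal* for $w\in\mathbb R^d$ if it maximizes $\langle p_\pi,w\rangle$. The Kemeny winners are the first candidates of the rankings optimal for $\mu(s)$.

A *Condorcet winner* beats everyone else by a positive margin. The Dodgson score of a candidate is the least number of adjacent swaps that make it a Condorcet winner. The Young score is the least number of voter deletions that do so, or $\infty$ if none do. The lowest scores win.

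> **$\mathcal R$-Swap Bribery** [EFS09]
>
> **Input:** A list $V$ of voters with their rankings, a candidate $c^\star$, and for each voter a non-negative cost of swapping each pair of candidates.
>
> **Find:** A cheapest sequence of adjacent swaps after which $c^\star$ is a winner under $\mathcal R$.

## 3 Descriptions and Cones

A PA formula is built from linear inequalities with integer coefficients, Boolean connectives and quantifiers over $\mathbb Z$.

**Definition 6.** A *description* of a rule is a finite disjunction $\Psi_1(s)\vee\dots\vee\Psi_\delta(s)$ of PA formulas that holds for a society $s$ exactly when $c^\star$ wins. Its *width* is the largest number of inequalities in one $\Psi_i$ that contain a variable of $s$. It is *plain* if each $\Psi_i$ is a conjunction of inequalities. The width of the rule is the least width of a description, or $\infty$ if there is none.

We study descriptions near the direction $\mathbf 1$, where the constraints $s\ge0$ are of no help. Given a positive integer $q$, call $x\in\mathbb R^\tau$ a *stable win* if it lies in an open ball $U\subseteq\mathbb R^\tau_{>0}$ such that, for all large $t$, $c^\star$ wins in every society in $tU\cap q\mathbb Z^\tau$. Define a *stable loss* in the same way. No point is both.

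**Lemma 7.** *Suppose that a rule has a description of width $\gamma$. Then there are $q$, a finite union $H$ of hyperplanes, and finitely many non-empty cones $Q_i=\{y:B_iy<0\}$ with $\operatorname{rank}B_i\le\gamma$, such that:*

1. *if $y\in\bigcup_i Q_i$, then $\mathbf 1+\varepsilon y$ is a stable win for all small $\varepsilon>0$;*
2. *if $y\notin H\cup\bigcup_i Q_i$, then $\mathbf 1+\varepsilon y$ is a stable loss for all small $\varepsilon>0$.*

*Proof.* Each disjunct is a PA formula in the values of at most $\gamma$ linear forms of $s$. By quantifier elimination [Pre29], it is equivalent to a disjunction of conjunctions of linear inequalities and congruences in these values. Let $q$ be a common multiple of all moduli. On $q\mathbb Z^\tau$ every congruence has a constant truth value. Hence, on $q\mathbb N^\tau$, the description is equivalent to a finite disjunction of systems $As\le b$ with $\operatorname{rank}A\le\gamma$ and no zero rows.

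Let $H$ be the union of the hyperplanes $a^\perp$ over all rows $a$. For each system with $A\mathbf 1\le0$, let $B$ consist of its rows orthogonal to $\mathbf 1$. Keep the cone $\{y:By<0\}$ if it is non-empty.

If $y$ lies in this cone, then $A(\mathbf 1+\varepsilon y)<0$ for small $\varepsilon>0$, which gives (1). If $y$ is as in (2), every system has a row $a$ with $\langle a,\mathbf 1\rangle>0$, or with $\langle a,\mathbf 1\rangle=0<\langle a,y\rangle$. This row is positive at $\mathbf 1+\varepsilon y$ for small $\varepsilon>0$, which gives (2). ∎

**Lemma 8.** *Let $\nu:\mathbb R^\tau\to\mathbb R^\ell$ be a surjective linear map with $\nu(\mathbf 1)=0$. Let $W\subseteq\mathbb R^\ell$ be a finite union of full-dimensional closed polyhedral cones. Suppose that, whenever $\nu(s)$ avoids a fixed finite set of hyperplanes through $0$, $c^\star$ wins in $s$ if and only if $\nu(s)\in W$.*

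*If the rule has a description of width $\gamma$, then $W$ is a finite union of closed sets $P_i$, where $P_i+L_i=P_i$ for a subspace $L_i$ of codimension at most $\gamma$.*

*Proof.* Apply Lemma 7. Add to $H$ the preimages of the exceptional hyperplanes and of the facet hyperplanes of the cones forming $W$. For $y\notin H$ and small $\varepsilon>0$, the point $\mathbf 1+\varepsilon y$ is a stable win if $\nu(y)\in W$, and a stable loss otherwise. So $\bigcup_i Q_i$ and $\nu^{-1}(W)$ agree outside $H$. Taking closures gives
$$\nu^{-1}(W)=\bigcup_i\{y:B_iy\le0\}.$$
Let $P_i$ be the image of the $i$-th cone, which is polyhedral and hence closed. Let $L_i=\nu(\ker B_i)$. ∎

### 3.1 Application: Scoring Protocols and the Copeland Rule

**Corollary 9.** *Every non-constant scoring protocol has width $m-1$. The width of the Copeland rule lies between $(m-2)^2/2$ and $d+1$.*

*Proof.* For a scoring protocol, let $\nu(s)\in\mathbb R^{m-1}$ list the leads of $c^\star$ over its rivals. This map is onto, since exchanging two candidates in positions with different scores transfers points between just these two. The condition $\nu(s)\ge0$ has width $m-1$. An orthant contains no line, so Lemma 8 gives the matching lower bound.

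For Copeland, use one disjunct for each winning sign pattern of the margins. Any $k$ equations can be written as $k+1$ inequalities, so the width is at most $d+1$.

For the lower bound, apply Lemma 8 with $\nu=\mu$. Here $W$ is the union of the closed orthants of the tournaments in which $c^\star$ has maximum out-degree. Let $m'\in\{m-1,m\}$ be odd. Take a regular tournament on $m'$ candidates including $c^\star$, all of whom beat the remaining candidate if there is one. Call an arc of the regular part *critical* if its head is not $c^\star$. Reversing a single critical arc makes $c^\star$ lose, and there are $(m'-1)^2/2$ critical arcs.

If $\gamma$ is smaller than this number, each $L_i$ contains a vector $x^i\neq0$ supported on critical arcs. Choose $w$ in the open orthant of the tournament so that, for each $i$, the ratios $w_e/x^i_e$ over the support of $x^i$ are distinct. Some $P_i$ contains $w$, and hence the line $w+\mathbb Rx^i$. The coordinates change sign one at a time along this line. After the first change it has left $W$, a contradiction. ∎

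## 4 The Kemeny Rule

Let $N_\pi$ be the cone of all $w$ for which $\pi$ is optimal. It is defined by the inequalities $\langle p_\pi-p_\rho,w\rangle\ge0$ over all rankings $\rho$. It is full-dimensional because $p_\pi$ is an interior point, and pointed because the vectors $p_\pi-p_\rho$ span $\mathbb R^d$. Let $W$ be the union of the $N_\pi$ with $\pi$ starting with $c^\star$. Then $c^\star$ wins in $s$ if and only if $\mu(s)\in W$.

*Proof of Theorem 1.* By Carathéodory's theorem, $N_\pi$ is the union of the cones spanned by $d$ linearly independent extreme rays. Each of these cones is defined by $d$ inequalities with integer coefficients. Substituting $w=\mu(s)$ gives a plain description of width $d$.

For the lower bound, we show that one of the subspaces in Lemma 8 is zero. Name the candidates $c^\star=0,1,\dots,n$, where $n=m-1$.

*Tests.* For $1\le i\le n-1$, put
$$h_i=\begin{cases}e_{i,i+1}&\text{if $i$ is odd,}\\ e_{0,i}+e_{i,i+1}+e_{i+1,0}&\text{if $i$ is even.}\end{cases}$$
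We always have $\langle p_\pi,h_i\rangle=\pm1$. Say that $\pi$ *passes test $i$* if the value is $1$. There are three cases:

- If $i$ and $i+1$ are on the same side of $0$, the test is passed exactly when $i$ precedes $i+1$.
- If the order is $i,0,i+1$, it is passed exactly when $i$ is odd.
- If the order is $i+1,0,i$, it is passed exactly when $i$ is even.

Let $w=\sum_ih_i$, and let $F$ be the set of rankings that pass all tests. The ranking $\iota=(0,1,\dots,n)$ is the only member of $F$ that starts with $0$. As $F$ is non-empty, it is the set of optimal rankings for $w$.

*The span of $F$.* Let $D$ be the span of the vectors $p_\pi-p_\iota$ with $\pi\in F$. We claim that
$$D^\perp=\operatorname{span}(h_1,\dots,h_{n-1}).\tag{1}$$
For $1\le j\le n$, let $\sigma$ be any interleaving of $(1,\dots,j-1)$ and $(j+1,\dots,n)$. By the three cases, $F$ contains
$$(j,0,\sigma)\ \text{ if $j$ is odd},\qquad(\sigma,0,j)\ \text{ if $j$ is even}.\tag{2}$$
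Let $a\ge1$ and $a+2\le b\le n$. For $j=a+1$ there are two interleavings that differ only by swapping $a$ and $b$, so $e_{ab}\in D$. This gives $\binom n2-(n-1)$ basis vectors, none of which involves $0$.

Next, compare (2) with $\iota$ if $j$ is odd, and with $(1,\dots,n,0)\in F$ if $j$ is even. In either case only $j$ changes its side of $0$. So $D$ projects onto the span of $e_{01},\dots,e_{0n}$, and
$$\dim D\ge\tbinom n2-(n-1)+n=d-(n-1).$$
The $h_i$ are linearly independent and orthogonal to $D$, which proves (1).

*A perturbation.* Consider the weighted cycle
$$u=2e_{01}+3\sum_{i=1}^{n-1}e_{i,i+1}+e_{n0}.$$
The *penalty* of a ranking is the total weight of the arcs of this cycle that it orders backwards. Maximizing $\langle p_\pi,u\rangle$ means minimizing the penalty. The ranking $\iota$ has the least possible penalty $1$, so $w+\varepsilon u\in N_\iota\subseteq W$ for all $\varepsilon\ge0$.

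Hence one of the sets $P$ of Lemma 8 contains $w+\varepsilon u$ for arbitrarily small $\varepsilon>0$. Being closed, it also contains $w$. Let $L$ be its subspace, and suppose that $0\ne x\in L$.

For small $|t|$, all optimal rankings for $w+tx$ lie in $F$. One of them starts with $0$, since $w+tx\in W$, so $\iota$ is optimal. This holds for both signs of $t$, and therefore $x\in D^\perp$. By (1), $x=\sum_i\lambda_ih_i$.

*Leaving $W$.* Choose $t$ so that no $1+t\lambda_i$ is zero and $J=\{i:1+t\lambda_i<0\}$ is non-empty. Call a ranking *good* if it fails exactly the tests in $J$. A good ranking that starts with $0$ has penalty $3|J|+1$.

Let $j=\min J$. Let $\rho$ be an order of $\{j+1,\dots,n\}$ in which $i+1$ precedes $i$ exactly when $i\in J$. It exists because every orientation of a path is acyclic.

- If $j$ is odd, then $(\rho,0,1,\dots,j)$ is good and has penalty $3|J|$.
- If $j$ is even, then $(1,\dots,j,0,\rho)$ is good and has penalty $2+3(|J|-1)+1=3|J|$.

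Since good rankings exist, they are exactly the optimal rankings for $w+tx$. For small $\varepsilon>0$, the optimal rankings for $w+tx+\varepsilon u$ are thus the good rankings of least penalty. None of these starts with $0$, so $w+\varepsilon u+tx\notin W$. This contradicts $P+L\subseteq W$. Hence $L=0$ and $\gamma\ge d$. ∎

We now count the inequalities of the whole formula. Call a pair of rankings *simple* if no set of between $2$ and $m-1$ candidates is consecutive in both. We use two known facts.

- Every ranking forms a simple pair with $(e^{-2}+o(1))\,m!$ rankings [AAK03].
- For a simple pair with $m\ge4$, the graph $G$ of candidate pairs on which the two rankings disagree is prime. Consequently, $G$ and its complement each have exactly two transitive orientations [Gal67]; see also [Bri10].

*Proof of Theorem 2.* The cones $N_\pi$ give a description with at most $m!\,(m-1)!$ inequalities.

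For the lower bound, let $(\pi,\rho)$ be a simple pair in which $\pi$ starts with $c^\star$. Then $\rho$ does not, as otherwise $C\setminus\{c^\star\}$ would be consecutive in both. Let $w$ be the sum of the following vectors:

- $e_{ac}$, whenever $a$ precedes $c$ in both rankings;
- $e_{ac}+e_{cb}+e_{ba}$, whenever $a$ precedes $c$ in both rankings and $ab$, $bc$ are edges of $G$.

In the second case, one ranking has the order $b,a,c$ and the other has $a,c,b$. So both rankings attain the maximum value $1$ on every summand, and any optimal ranking $\sigma$ must do the same. Thus $\sigma$ agrees with $\pi$ on the non-edges of $G$, and it never puts the middle vertex of an induced three-vertex path between the two ends. Hence $\sigma$ orients $G$ transitively, and $\sigma\in\{\pi,\rho\}$.

It follows that, near $w$, the set $W$ is a half-space with normal $p_\pi-p_\rho$. Let $E\subseteq\mathbb R^\tau$ be the preimage of its boundary hyperplane under $\mu$. We claim that every quantifier-free description has an inequality whose coefficient vector $a$ satisfies $a^\perp=E$.

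Suppose not. Choose a positive point of $E$ whose image is close to $w$ and which lies on none of the hyperplanes $a^\perp$. This is possible because $\mu(\mathbf 1)=0$. Take two nearby rational points on opposite sides of $E$. Their large integral multiples satisfy the same inequalities of the description, but $c^\star$ wins on only one side. This proves the claim.

Finally, $E$ determines $G$, and $G$ determines $(\pi,\rho)$ up to four choices. So there are $\Omega(m!\,(m-1)!)$ different hyperplanes $E$. ∎

### 4.1 Application: Swap Bribery for the Kemeny Rule

As in the upper bound of Theorem 1, we use that the inequalities defining $N_\pi$ have rank only $d$.

*Proof of Theorem 3.* Turning the vote of $v$ into $\rho$ costs $\kappa_v(\rho)$, the sum of $v$'s costs over the inverted pairs [EFS09]. For each $\pi$ starting with $c^\star$, we find an optimal integral solution of
$$\min\sum_{v,\rho}\kappa_v(\rho)x_{v\rho}\quad\text{s.t.}\quad x\ge0,\qquad\sum_\rho x_{v\rho}=1\ \ (v\in V),\qquad\sum_{v,\rho}x_{v\rho}p_\rho\in N_\pi .$$
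The program is feasible, since all votes can be turned into $\pi$.

Compute an optimal vertex $x^*$ of the linear program. The constraints other than $x\ge0$ have rank at most $|V|+d$, so at most $d$ voters are fractional in $x^*$. Among the optimal integral solutions, let $z$ differ from $x^*$ on as few of the other voters as possible. We claim that it differs on at most
$$R=2d\,(3^d+d)(d+1)(2d^2)^d$$
of them.

*Proximity.* Write the margin vector of $z$ minus that of $x^*$ as
$$y=\sum_gn_gg+f.$$
Here $n_g$ counts the non-fractional voters who contribute the non-zero difference $g\in\{0,\pm2\}^d$. The vector $f$ comes from the fractional voters, so $\|f\|_\infty\le2d$. Put $a_\rho=(p_\pi-p_\rho)/2\in\{0,\pm1\}^d$.

For a variable pair $(n',f')$, write $y'=\sum_gn'_gg+f'$. Consider the linear forms given by the entries of $n'$ and $f'$ and by the numbers $\langle a_\rho,y'\rangle$. Require each form to be non-negative if it is non-negative at $(n,f)$, and non-positive otherwise. This defines a pointed cone containing $(n,f)$.

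The forms $\langle a_\rho,y'\rangle$ have rank at most $d$ and integer coefficients of absolute value at most $2d$. So every extreme ray has at most $d+1$ non-zero entries. By Cramer's rule, it has an integral generator with entries of absolute value at most $(2d^2)^d$. By Carathéodory's theorem, $(n,f)$ is a non-negative combination of at most $3^d+d$ such generators.

If $\sum_gn_g>R$, some generator $(n',f')$ has a coefficient larger than $2d$. There is no cancellation in any of the forms. Hence $f'=0$ and $0\ne n'\le n$, and each $\langle a_\rho,y'\rangle$ lies between $0$ and $\langle a_\rho,y\rangle$.

For each $g$, choose $n'_g$ voters with difference $g$, and exchange their assignments between $x^*$ and $z$. Both solutions stay feasible, because the new value of each constraint of $N_\pi$ lies between its two old values. The cost of $x^*$ cannot decrease, so the cost of $z$ does not increase. This contradicts the choice of $z$ and proves the claim.

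*Dynamic programming.* Process the voters in order, storing the least cost of each partial margin vector. By the claim, it suffices to keep the vectors within $\ell_\infty$-distance $2(R+d)$ of the corresponding partial sum of $x^*$. At each step there are at most
$$(4(R+d)+1)^d=2^{O(d^2\log d)}=m^{O(m^4)}$$
such vectors. At the end, select the cheapest vector in $N_\pi$. All other work is polynomial in $m!$ and $|I|$. ∎

## 5 Neutral Rules

We derive Theorem 4 from a statement about subspaces. It uses a result of Rasala [Ras77]: for $k\ge9$, the only irreducible representations of the symmetric group $S_k$ of dimension less than $k(k-3)/2$ are the trivial one, the standard one of dimension $k-1$, and their products with the sign. All irreducible representations of $S_k$ can be realized over $\mathbb R$.

**Lemma 10.** *Let $m\ge11$, and let $N\subseteq\mathbb R^\tau$ be a subspace. Suppose that for every $g\in\mathrm{Sym}(C)$ with $g(c^\star)\ne c^\star$ there is $x\in N$ with $gx\in N\setminus\{x\}$. Then $\dim N\ge(m-2)/3$.*

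*Proof.* Let $r=\dim N$, and suppose that $r<(m-2)/3$.

*Removing the small representations.* For $S\subseteq C$, let $\mathrm{Fix}(S)$ be the space of vectors fixed by all even permutations of $S$. Put $Z_S=N\cap\mathrm{Fix}(S)^\perp$. Removing an element of $S$ can only shrink $Z_S$.

Start with $S=C$. While some $a\in S\setminus\{c^\star\}$ satisfies $Z_{S\setminus\{a\}}\ne Z_S$, remove it. At most $r$ elements are removed. So the final set has size $k\ge m-r>(2m+2)/3\ge8$.

Decompose $\mathbb R^\tau=V_1\oplus V_2$ orthogonally under $\mathrm{Sym}(S)$, where $V_1$ collects all copies of the four small representations. Every non-zero invariant subspace of $V_2$ has dimension at least $M=k(k-3)/2$.

We claim that $Z_S\subseteq V_2$. The one-dimensional constituents of $V_1$ lie in $\mathrm{Fix}(S)$. On each other constituent, the even permutations act as on the sum-zero vectors in $\mathbb R^S$. That space is spanned by the $k-1$ vectors $e_a-\frac1k\sum_{b\in S}e_b$ with $a\ne c^\star$, and the $a$-th of them is fixed by all permutations of $S\setminus\{a\}$. Hence
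$$V_1\subseteq\sum_{a\in S\setminus\{c^\star\}}\mathrm{Fix}(S\setminus\{a\}).$$
Since the removal process has stopped, $Z_S$ is orthogonal to every summand. This proves the claim.

*Averaging.* Let $N_2$ be the projection of $N$ to $V_2$, and let $u_1,\dots,u_{r'}$ be an orthonormal basis of it, with $r'\le r$. For $g\in\mathrm{Sym}(S)$ put
$$\Phi(g)=\sum_{i,j}\langle u_i,gu_j\rangle^2 .$$

Let $g$ be even with $g(c^\star)\neq c^\star$, and take $x$ as in the hypothesis. Then $gx-x$ is a non-zero vector of $N$ orthogonal to $\mathrm{Fix}(S)$, so it lies in $V_2$. Therefore the projection $x_2$ of $x$ to $V_2$ is non-zero. Both $x_2$ and $gx_2$ lie in $N_2$, and they have the same length. So the matrix $(\langle u_i,gu_j\rangle)$ has operator norm at least $1$, and $\Phi(g)\ge1$. Such permutations form a fraction $(k-1)/(2k)$ of $\mathrm{Sym}(S)$.

Now let $g$ be uniformly random in $\mathrm{Sym}(S)$. The operator $T_j=\mathbb E\,(gu_j)(gu_j)^{\top}$ on $V_2$ is positive semidefinite, has trace $1$ and commutes with the group. Its eigenspaces are invariant, so its eigenvalues are at most $1/M$. Thus $\mathbb E\,\langle u_i,gu_j\rangle^2=\langle u_i,T_ju_i\rangle\le1/M$, and
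$$\frac{k-1}{2k}\le\mathbb E\,\Phi(g)\le\frac{2r^2}{k(k-3)} .$$
This gives $4r^2\ge(k-1)(k-3)>(k-3)^2$. Hence $2r\ge k-2\ge m-r-2$, a contradiction. ∎

*Proof of Theorem 4.* Apply Lemma 7 to a description of width $\gamma$. It yields at least one cone. Otherwise, choose $y$ outside all the sets $gH$. For small $\varepsilon>0$, every renaming of $\mathbf 1+\varepsilon y$ is then a stable loss, and by neutrality some society has no winner.

Let $Q=\{y:By<0\}$ be one of the cones, and let $g(c^\star)\ne c^\star$. Suppose that $y\in Q\cap gQ$. For small $\varepsilon>0$, both $\mathbf 1+\varepsilon y$ and $g^{-1}(\mathbf 1+\varepsilon y)$ are stable wins. So there is a ball $U$ such that, for large $t$, both $c^\star$ and $g(c^\star)$ win throughout $tU\cap q\mathbb Z^\tau$. These are $\Omega(t^\tau)$ societies in a box of side $O(t)$, which is impossible because ties are rare. Thus $Q\cap gQ=\emptyset$.

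By Gordan's theorem of the alternative, there are $\lambda,\lambda'\ge0$, not both zero, with $B^\top\lambda+gB^\top\lambda'=0$. Put $x=B^\top\lambda'$. Both $x$ and $gx=-B^\top\lambda$ lie in the row space of $B$. Their difference $B^\top(\lambda+\lambda')$ has negative inner product with every point of $Q$, so it is non-zero. Lemma 10 now gives $\gamma\ge\operatorname{rank}B\ge(m-2)/3$. ∎

## 6 The Dodgson Rule and the Young Rule

We construct elections in which $c^\star$ wins only because none of exponentially many votes occurs twice. A few linear forms with small coefficients cannot certify this.

*Proof of Theorem 5.* Let $m\ge14$, and let $k\ge4$ be the largest even number with $2k+6\le m$. We use the candidates $c^\star,r,z$ and
$$X=\{x_1,\dots,x_k,\ y_1,\dots,y_k,\ t_1,t_2,t_3\}.$$
We call $t_1,t_2,t_3$ *tags*. Any remaining candidates are appended to every vote and play no role.

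*A covering problem.* There are $K=\binom k{k/2}$ sets $U\subseteq\{1,\dots,k\}$ of size $k/2$. Write $\bar U$ for the complement of $U$ and $x(U)=\{x_j:j\in U\}$, and define $y(U)$ likewise. For each $U$ put
$$F_1(U)=\{t_1\}\cup x(U),\qquad F_2(U)=\{t_2\}\cup x(\bar U)\cup y(U),\qquad F_3(U)=\{t_3\}\cup x(\bar U)\cup y(\bar U).$$
The *demand* $b(a)$ is $2$ for $a\in X_2=\{t_1,x_1,\dots,x_k\}$, and $1$ for the other $a\in X$. A *cover* is a list of four of these sets in which every $a$ occurs at least $b(a)$ times.

The tags force a cover to have the form $F_1(U),F_1(U'),F_2(T),F_3(T')$. The elements $y_j$ force $T=T'$. The elements $x_j$ with $j\in T$ then force $U=U'=T$. Conversely, $F_1(U),F_1(U),F_2(U),F_3(U)$ meets every demand exactly.

For each rule we construct a society $s$ with one *set voter* for each of the $3K$ sets. Call $s'$ a *variant* of $s$ if it has the same margins and size, and differs from $s$ at most in the multiplicities of the set voters for the sets $F_1(U)$. We will ensure the following.

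> $(\ast)$ In a variant of $s$, candidate $c^\star$ wins if and only if no four set voters form a cover.

Whenever the order within a set of candidates is not specified, it is arbitrary.

*The Young election.* We specify $6K+1$ votes on $X\cup\{r,z\}$ by the set of candidates that precede $r$:

- $F\cup\{z\}$, for each of the $3K$ sets $F$ (the set voters);
- $X\setminus F$, for each set $F$ except one fixed set $F_1(U_0)$;
- $\{z\}$ in one vote, and $\{z\}\cup x(\bar U_0)$ in another.

Here $z$ beats $r$ by $3$, and $r$ beats each $a\in X$ by $5-2b(a)$. Insert $c^\star$ first in $3K-2$ of these votes and last in the others. Then add six copies of each of
$$(z,r,c^\star,X),\qquad(c^\star,X,r,z),\qquad(c^\star,z,r,X),\qquad(X,r,c^\star,z).$$
The added votes change no margin of $r$. Now $r$ beats $c^\star$ by $5$, and $c^\star$ beats everyone else by at least $7$. So in every variant $c^\star$ has score $6$, and every candidate other than $c^\star$ and $r$ has a larger score.

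Because of $z$, the score of $r$ is at least $4$. It is not $5$: after five deletions all margins are even, so a Condorcet winner would remain one if a deleted voter were restored. Four deletions succeed exactly when all four voters rank $z$ before $r$ and, for each $a\in X$, at least $b(a)$ of them rank $a$ before $r$. Only set voters rank both $z$ and a tag before $r$, and each ranks just one tag there. So the four voters must be set voters forming a cover. This proves $(\ast)$.

*The Dodgson election.* Let $D=3k+4$ be the total demand. Take the following $6K+3$ votes:

- $(F,r,z,X\setminus F)$, with the tag of $F$ directly before $r$, for each set $F$ (the set voters);
- $(X\setminus F,z,r,F)$, for each set $F$;
- $(X,z,r)$ twice, and $(X_2,z,r,X\setminus X_2)$ once.

Each $a\in X$ beats $r$ by $2b(a)-1$, and $z$ beats $r$ by $3$. Insert $c^\star$ first or last in each vote so that it loses to each of these candidates by $2D+1$. This is possible because $K\ge k+1$. Then add $2D+1$ copies of the list
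$$(r,c^\star,X,z),\qquad(r,c^\star,X,z),\qquad(c^\star,X,z,r),\qquad(X,c^\star,r,z).$$
The margins of $r$ against $X$ and $c^\star$ are unchanged, and $r$ now beats $z$. Candidate $c^\star$ beats everyone except $r$ by at least $2D+1$. So in every variant $c^\star$ has score $D+1$, attained in the votes $(r,c^\star,X,z)$, and only $r$ can have a smaller score.

The score of $r$ is at least $D$. To attain $D$, every swap must lift $r$ over an element of $X$, and each $a$ must be passed exactly $b(a)$ times. Such swaps are possible only for set voters, since elsewhere $r$ is first or directly follows $z$ or $c^\star$. For each set voter used, $r$ passes the tag first. Hence exactly four set voters are used, and they form a cover. Conversely, a cover yields a solution with $D$ swaps. This proves $(\ast)$.

*Counting.* In $s$ no set occurs twice, so $c^\star$ wins, and $s$ satisfies some disjunct $\Psi_i$. Consider the at most $\gamma$ linear forms of the society that occur in $\Psi_i$, together with the $d$ margins and the number of voters. Evaluate them on each subset of the $K$ set voters for the sets $F_1(U)$. There are at most $(2\alpha K+1)^{\gamma+d+1}$ possible results.

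Suppose that two distinct subsets give the same result. Removing one from $s$ and adding the other gives a variant $s'$ that still satisfies $\Psi_i$. The two subsets have equal size, so some $F_1(U)$ occurs twice in $s'$. By $(\ast)$, $c^\star$ loses in $s'$, a contradiction. Therefore
$$K\le(\gamma+d+1)\log_2(2\alpha K+1)\le(d+2)(k+1)\,\gamma\log_2(2\alpha),$$
where $\gamma,\alpha\ge1$ because the rule is not constant. Since $K\ge2^k/(k+1)$ and $k\ge(m-9)/2$, the theorem follows. ∎

## 7 Discussion

Three questions remain. First, for $m\ge11$ the least width of a neutral rule with rare ties lies between $(m-2)/3$ and $m-1$. Are scoring protocols exactly optimal?

Second, Theorem 5 bounds the product of the width and the bit length of the coefficients. We have not determined the width of the Dodgson and Young rules when the coefficients are unrestricted. For Dodgson, our construction hardly uses the order of the candidates preceding $r$, so the bound might improve to $2^{\Omega(m\log m)}$.

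Third, Theorem 3 rules out the double-exponential gap conjectured in [KKM18], but not finer separations of running times. We ask whether the gap between linear and quadratic width is reflected in the optimal running times of Swap Bribery for the Borda and Kemeny rules.

## References

[AAK03] M. H. Albert, M. D. Atkinson, M. Klazar. The enumeration of simple permutations. *J. Integer Seq.* 6, 2003.

[Bri10] R. Brignall. A survey of simple permutations. In *Permutation Patterns*, Cambridge University Press, 2010.

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34, 1986.

[CLMR09] Y. Chevaleyre, J. Lang, N. Maudet, G. Ravilly-Abadie. Compiling the votes of a subelectorate. *IJCAI*, 2009.

[CS05] V. Conitzer, T. Sandholm. Communication complexity of common voting rules. *ACM EC*, 2005.

[DRW26] A. Dhar, T. Randolph, K. Węgrzycki. Integer programming with polyhedral constraints on the image. arXiv:2611.17311, 2026.

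[DS12] B. Dorn, I. Schlotter. Multivariate complexity analysis of swap bribery. *Algorithmica* 64, 2012.

[EFS09] E. Elkind, P. Faliszewski, A. Slinko. Swap bribery. *SAGT*, 2009.

[EW20] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.

[FHH11] P. Faliszewski, E. Hemaspaandra, L. A. Hemaspaandra. Multimode control attacks on elections. *J. Artif. Intell. Res.* 40, 2011.

[Gal67] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

[KKM18] D. Knop, M. Koutecký, M. Mnich. A unifying framework for manipulation problems. arXiv:1801.09584, 2018.

[KKM20] D. Knop, M. Koutecký, M. Mnich. Voting and bribing in single-exponential time. *ACM Trans. Econ. Comput.* 8, 2020; arXiv:1812.01852.

[Pre29] M. Presburger. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. *C. R. du I Congrès des Mathématiciens des Pays Slaves*, 1929.

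[Rab72] M. O. Rabin. Proving simultaneous positivity of linear forms. *J. Comput. Syst. Sci.* 6, 1972.

[Ras77] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra* 45, 1977.

[SS78] N. Sauer, J. Spencer. Edge disjoint placement of graphs. *J. Combin. Theory Ser. B* 25, 1978.

[You78] H. P. Young. On permutations and permutation polytopes. *Math. Program. Study* 8, 1978.
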